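# When Placement Errors Restore Existence: A Sharp Criterion for Worst-Case Robust Optimal Control and Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case problems are studied in which an opponent displaces a control, with values in a compact set, by a diffeomorphism at distance at most $\delta$ from the identity. The distance is measured in a translation invariant norm which is monotone in first differences, such as a maximum, Hölder or fractional Sobolev norm. Within this class, a solution is shown to exist for every $\delta>0$ and every objective that is lower semi-continuous in the *strong* $L^1$ topology if and only if the norm does not control the $L^1$ norm of the displacement gradient. No convexity, relaxation or perimeter penalty is needed. The result is applied to optimal design and to boundary control with saturated implementation errors.

## 1 Introduction

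A control is rarely applied exactly where it was planned. Interfaces between materials shift during manufacturing, and switches occur early or late. If the control $u$ is planned, then $v=u\circ\Phi^{-1}$ is realized, where $\Phi$ is an unknown deformation close to the identity. Guarding against the worst deformation leads to

$$\min_{u}\ \sup_{v\in Y_\delta(u)} J(v),\qquad Y_\delta(u)=\{u\circ\Phi^{-1}:\ \|\Phi-\mathrm{id}\|\le\delta\}.\tag{1.1}$$

Here $J(v)$ is typically evaluated by solving a partial differential equation (PDE).

Herzog and Schmidt [2011] studied the existence of solutions to worst-case problems whose uncertainty set depends on the control. They observed that the strong semi-continuity theory of Hogan [1973] is insufficient, because minimizing sequences converge only weakly. They therefore imposed inner semi-continuity of the uncertainty set along weakly convergent sequences. Their applications use convex control sets and control costs, and their Remark 3.10 shows that a simple saturated implementation error already violates the hypothesis.

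Without convexity, even the nominal problem ($\delta=0$) often has no solution, because finer and finer mixtures perform better and better (Murat [1977]). The usual remedies are relaxation (Warga [1972], Allaire [2002]) and perimeter penalties (Ambrosio and Buttazzo [1993]). For uncertain data, Alphonse et al. [2026] work with relaxed designs, and Bellido et al. [2016] obtain optimal domains from monotonicity of the objective. Geometric uncertainty has been treated by numerical and linearization methods (Sigmund [2009], Jansen et al. [2013], Allaire and Dapogny [2014]). This raises the question of whether robustness against geometric errors is by itself enough for existence.

Our main result, Theorem 2.7, answers this question for (1.1). Consider controls with values in a compact set and norms satisfying the two axioms of Definition 2.1. Then (1.1) is solvable for all $\delta>0$ and all strongly lower semi-continuous $J$ **if and only if there is no estimate**

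$$\|\nabla V\|_{L^1}\le C_*\|V\|\tag{1.2}$$

for the displacements $V$. In the scale $W^{s,p}$, the condition is $s<1$, in every dimension and for every $p$. Finitely many integral costs and constraints on $u$ may be added, again without convexity. The reason is that the opponent can inflate any constituent of a fine mixture until it fills almost all the space. A mixture is then never safer than a suitably chosen classical control.

The closest results known to us concern binary classification. Awasthi et al. [2021] and Bungert et al. [2021] prove that optimal classifiers exist when an opponent moves each data point within a ball, and the latter identify the worst case with a nonlocal perimeter penalty. The idea that an opponent can regularize a problem is thus not new. Those results concern specific risk functionals. Here the objective is arbitrary, the points are moved by a single diffeomorphism, and the threshold is identified.

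The proof rests on an approximate solution of the prescribed Jacobian equation (Proposition 2.5). For bounded densities, this equation has Hölder solutions (Rivière and Ye [1996]) but in general no bi-Lipschitz ones (Burago and Kleiner [1998], McMullen [1998]). Bi-Lipschitz maps which stretch planar sets were constructed by Basu et al. [2014] and Fischer and Kneuss [2014]. We need maps that are small in an arbitrary norm of our class for which (1.2) fails, including norms which control all partial derivatives but one. We give a direct construction.

The dichotomy is already visible in the problem

$$\min\int_0^1y^2\,dt,\qquad y'=u,\quad y(0)=0,\quad u(t)\in\{-1,1\}.\tag{1.3}$$

Its infimum is zero and is not attained. If timing errors are bounded in $C^2$, the worst-case problem still has no solution (Remark 2.8). If they are bounded in $C^{0,\alpha}$ with $\alpha<1$, it has a solution for every positive tolerance.

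## 2 Existence of Worst-Case Solutions under Placement Errors

In this section, $D\subset\mathbb R^N$, $N\ge1$, is a nonempty bounded open set, and $U\subset\mathbb R^m$ is a compact set with at least two points. The set $\mathcal U$ of measurable maps $D\to U$ carries the metric of $L^1$.

We write $\mathcal V=C_c^1(\mathbb R^N;\mathbb R^N)$, and $\mathcal V_D$ for the fields with support in $D$. The $C^1$ diffeomorphisms $\Phi$ of $\mathbb R^N$ with $\Phi-\mathrm{id}\in\mathcal V_D$ form a group $\mathcal G$. They map $D$ onto itself and have positive Jacobian. Matrices carry the operator norm. Given a norm $\|\cdot\|$ on $\mathcal V$, let

$$Y_\delta(u)=\{u\circ\Phi^{-1}:\ \Phi\in\mathcal G,\ \|\Phi-\mathrm{id}\|\le\delta\}.$$

We consider the problem

$$\min_{u\in\mathcal U}\ \varphi_\delta(u),\qquad \varphi_\delta(u)=\sup_{v\in Y_\delta(u)}f(I(u),v),\qquad I(u)=\int_Dg(x,u(x))\,dx.\tag{2.1}$$

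The data $(f,g)$ are called *admissible* if

- $g:D\times U\to\mathbb R^k$ is a Carathéodory function with $\sup_{a\in U}|g(\cdot,a)|\in L^1(D)$, and
- $f:\mathbb R^k\times\mathcal U\to\mathbb R\cup\{\pm\infty\}$ is lower semi-continuous.

Constraints are expressed through the value $+\infty$.

### 2.1. Tolerance Norms

**Definition 2.1.** *A norm $\|\cdot\|$ on $\mathcal V$ is a **tolerance norm** if it has the following properties.*

*(T1) It is translation invariant.*

*(T2) There is a constant $C_D$ such that, whenever $W\in\mathcal V_D$, finitely many $V_i\in\mathcal V$ and $\lambda\ge0$ satisfy*

$$|W(x)-W(y)|\le\lambda|x-y|+\sum_i|V_i(x)-V_i(y)|\quad\text{for all }x,y,\tag{2.2}$$

*we have $\|W\|\le C_D\big(\lambda+\sum_i\|V_i\|\big)$.*

*A tolerance norm is **rough** if there is no constant $C_*$ such that (1.2) holds for all $V\in\mathcal V_D$.*

**Example 2.2.** The following are tolerance norms.

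| Norm | Rough |
|---|---|
| $L^p$, $1\le p\le\infty$ | always |
| $\sup_{x\ne y}\lvert V(x)-V(y)\rvert/\omega(\lvert x-y\rvert)$, with $\omega$ a concave modulus of continuity | iff $\omega(t)/t\to\infty$ as $t\downarrow0$ |
| $W^{s,p}$, $0<s\le1$, $1\le p\le\infty$ | iff $s<1$ |
| $\lVert V\rVert_\infty+\sum_{j\in E}\lVert\partial_jV\rVert_{L^p}$, $E\subset\{1,\dots,N\}$ | iff $E\neq\{1,\dots,N\}$ |

To verify (T2) for $L^p$, use (2.2) with $x\in D$ and $y=x+a$, where $|a|>\operatorname{diam}D$ is fixed. For derivatives, let $y\to x$. In the second row, only pairs in a fixed ball containing $D$ matter for $W$. For the Gagliardo seminorm, insert (2.2) when $|x-y|\le1$ and one of the points lies in $D$, and bound the rest by the $L^p$ norm.

Roughness is seen from the fields $n^{-1}\sin(nx_j)\zeta(x)e_1$ with $0\ne\zeta\in C_c^1(D)$, where $j\notin E$ in the last row. In the remaining cases (1.2) is immediate.

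The first lemma shows that a rough norm leaves the derivative in one direction free of charge.

**Lemma 2.3.** *Let $\|\cdot\|$ be a rough tolerance norm. There exist a unit vector $e$ and a constant $C_0$ with the following property. For all $L,\lambda>0$ there is $\tau>0$ such that $\|W\|\le C_0\lambda$ for every $W\in\mathcal V_D$ with*

$$\|W\|_\infty\le\tau\quad\text{and}\quad|\nabla W(x)h|\le L|e\cdot h|+\lambda|h|\ \text{ for all }x,h.$$

*Proof.* For $\eta>0$ choose $V=V_\eta\in\mathcal V_D$ with $\|\nabla V\|_{L^1}=1$ and $\|V\|\le\eta$. Let $e_\eta$ maximize the seminorm $q(h)=\int|\nabla V(x)h|\,dx$ on the unit sphere. Then $q(e_\eta)\ge1/N$. A linear functional supporting $q$ at $e_\eta$ has norm at most $q(e_\eta)$, and so it equals $h\mapsto q(e_\eta)\,e_\eta\cdot h$. Hence

$$q(h)\ge|e_\eta\cdot h|/N.$$

Let $e$ be a cluster point of $e_\eta$ as $\eta\to0$. Given $L$ and $\lambda$, fix $\eta$ with $L\eta\le\lambda$ and $L|e-e_\eta|\le\lambda$.

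Since $\nabla V$ is continuous with compact support, there is $s\in(0,1]$ such that

$$s^N\sum_{a\in s\mathbb Z^N}|\nabla V(x-a)h|\ge q(h)-\eta|h|\quad\text{for all }x,h.$$

For $x\in D$, only the points of $A=s\mathbb Z^N\cap(D-D)$ contribute. Moreover $s^N\#A\le C_1$, where $C_1$ depends only on $D$. By uniform continuity of $\nabla V$, there is $r>0$ such that

$$|e_\eta\cdot(y-x)|\le Ns^N\sum_{a\in A}|V(y-a)-V(x-a)|+2N\eta|y-x|$$

for $x\in D$ and $|y-x|\le r$.

Put $\tau=\lambda r$ and $V_a=LNs^NV(\cdot-a)$. For $W$ as in the statement, we obtain

$$|W(x)-W(y)|\le(2N+2)\lambda|x-y|+\sum_{a\in A}|V_a(x)-V_a(y)|$$

if $|x-y|\le r$ and one of the points lies in $D$. The inequality is trivial if neither does, and it follows from $\|W\|_\infty\le\tau$ if $|x-y|>r$. By (T1), $\sum_a\|V_a\|\le NC_1\lambda$. Now (T2) gives the claim with $C_0=C_D(2N+2+NC_1)$. ☐

### 2.2. Deformations with Oscillating Jacobians

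We need a scalar $L^2$ version of the truncation theorem of Müller [1999]. Its short proof is included.

**Lemma 2.4.** *Let $K\subset\mathbb R^N$ be nonempty, compact and convex, and let $K_\lambda$ be its closed $\lambda$-neighborhood, $\lambda>0$. There is $c=c(K,\lambda)>0$ such that for every $z\in C^1(\mathbb R^N)$ with $d:=\operatorname{dist}(\nabla z,K)\in L^2(\mathbb R^N)$ there is a Lipschitz function $\tilde z$ with*

$$\nabla\tilde z\in K_\lambda\ \text{a.e.},\qquad|\{\tilde z\ne z\}|\le c\,\|d\|_{L^2}^2.$$

*Proof.* Let $\pi(h)=\max_{k\in K}k\cdot h$ and $R=\max_{k\in K}|k|$. Choose $\kappa\in(0,1/2]$ with $4R\kappa\le\lambda$. For $x\ne y$ put $\ell=|x-y|$, and let $p$ lie in the ball $B$ of radius $\kappa\ell$ about $(x+y)/2$. Integration along the segments $[x,p]$ and $[p,y]$ gives

$$z(y)-z(x)\le\pi(y-x)+\frac\lambda2\ell+\ell\int_0^1\big[d(x+t(p-x))+d(y+t(p-y))\big]\,dt.$$

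As $p$ ranges over $B$, the point $x+t(p-x)$ ranges over a ball of radius $t\kappa\ell$ inside $B(x,t\ell)$. The same holds with $y$ in place of $x$. Averaging over $p$ therefore bounds the integral by $\kappa^{-N}(\mathcal Md(x)+\mathcal Md(y))$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.

On $G=\{\mathcal Md\le\kappa^N\lambda/4\}$ we thus have $z(y)-z(x)\le\pi_\lambda(y-x)$, where $\pi_\lambda=\pi+\lambda|\cdot|$ is the support function of $K_\lambda$. The maximal inequality gives $|\mathbb R^N\setminus G|\le c\|d\|_{L^2}^2$. Since $\pi_\lambda$ is sublinear, the function

$$\tilde z(y)=\inf_{x\in G}\big(z(x)+\pi_\lambda(y-x)\big)$$

is finite, equals $z$ on $G$, and satisfies $\tilde z(y+h)-\tilde z(y)\le\pi_\lambda(h)$. Hence $\nabla\tilde z\in K_\lambda$ a.e. ☐

**Proposition 2.5.** *Let $\|\cdot\|$ be a rough tolerance norm. Suppose that $\rho_n\ge0$ is bounded in $L^\infty(D)$ and $\rho_n\rightharpoonup1$ in $L^2(D)$. Then there exist $\Psi_n\in\mathcal G$ with*

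$$\|\Psi_n-\mathrm{id}\|+\|\Psi_n-\mathrm{id}\|_\infty+\|\det\nabla\Psi_n-\rho_n\|_{L^1(D)}\to0.\tag{2.3}$$

The map $\Psi_n$ is built in two stages. We first move points along a direction $b_n$ in which $\rho_n-1$ can be integrated. A shear then converts this motion into one that is cheap by Lemma 2.3.

*Proof.* Choose orthonormal coordinates in which the vector $e$ of Lemma 2.3 is $e_1$. Primes refer to the last $N-1$ coordinates. Put $h_n=\rho_n-1$, extended by zero, and fix $M\ge1$ with $-1\le h_n\le M$.

Let $0<\lambda<1/3$. Below, $C$ denotes constants depending only on $N$, $D$, $M$ and $C_0$. By a diagonal argument, it suffices to make the left side of (2.3) at most $C\lambda$ for all large $n$. Set

$$K=[-1,M]\times\{0\}^{N-1},\qquad\eta=\min\{\lambda^2,\ \lambda/c(K,\lambda)\}.$$

We repeatedly use the following fact. If $w\in C_c^1(D)$, $b\in\mathbb R^N$ and $1+b\cdot\nabla w>0$, then $\mathrm{id}+wb$ belongs to $\mathcal G$ and has Jacobian $1+b\cdot\nabla w$. Indeed, for $b\neq0$ it maps each line parallel to $b$ increasingly onto itself.

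*Step 1: Choice of a direction.* Let $F=M^2|D|$, so that $\|h_n\|_{L^2}^2\le F$, and define $\kappa>0$ by $\kappa^2F=\eta/3$. For $\beta\in e_1^\perp$ let

$$Z_\beta=\{\xi\in\mathbb R^N:\ |\xi_1+\beta\cdot\xi|<|\xi'|/\kappa\}.$$

For fixed $\xi$, the set of $\beta$ with $\xi\in Z_\beta$ is empty or a slab of width $2/\kappa$. It occupies a fraction at most $C/(\kappa\Lambda)$ of the ball $\{|\beta|\le\Lambda\}$ in $e_1^\perp$. Fix $\Lambda$ with $CF/(\kappa\Lambda)\le\eta/3$. By the theorems of Fubini and Plancherel, there are $\beta_n\in e_1^\perp$ with

$$|\beta_n|\le\Lambda,\qquad\int_{Z_{\beta_n}}|\hat h_n|^2\,d\xi\le\eta/3.$$

If $N=1$, simply take $\beta_n=0$; then $Z_{\beta_n}$ is empty.

Put $b_n=e_1+\beta_n$ and $\nabla_nz=(b_n\cdot\nabla z,\nabla'z)$. Outside $Z_{\beta_n}$ we have

$$|\xi'|\le\kappa|b_n\cdot\xi|,\qquad|\xi_1|\le(1+\kappa\Lambda)|b_n\cdot\xi|.\tag{2.4}$$

Choose $R_n\geq1$ with $\int_{|\xi|>R_n}|\hat h_n|^2\le1/n$. Define a real smooth function $z_n$ by

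$$\hat z_n(\xi)=\frac{\hat h_n(\xi)}{i\,b_n\cdot\xi}\quad\text{on }\{1\le|\xi|\le R_n\}\setminus Z_{\beta_n},\qquad\hat z_n=0\ \text{ elsewhere}.$$

Since $h_n\rightharpoonup0$ and $D$ is bounded, $\hat h_n\to0$ pointwise and boundedly, hence in $L^2_{\rm loc}$. By (2.4), $z_n\to0$ in $L^2(\mathbb R^N)$, and

$$\|b_n\cdot\nabla z_n-h_n\|_{L^2}^2\le\eta/3+o(1),\qquad\|\nabla'z_n\|_{L^2}^2\le\eta/3.$$

Thus $\|\nabla_nz_n-h_ne_1\|_{L^2}^2\le\eta$ for large $n$.

*Step 2: Truncation.* The linear map $A_nx=x+x_1\beta_n$ preserves volume, and $\nabla(z\circ A_n)=(\nabla_nz)\circ A_n$. Hence Lemma 2.4 holds for $\nabla_n$ with the same constant. Since $h_ne_1\in K$, it yields Lipschitz functions $\tilde z_n$ with $\nabla_n\tilde z_n\in K_\lambda$ a.e. and $|\{\tilde z_n\ne z_n\}|\le\lambda$.

Choose $\tau_n\to0$ with $|\{|z_n|>\tau_n\}|\to0$, and truncate $\tilde z_n$ at the levels $\pm\tau_n$. The gradient constraint is preserved because $0\in K$. For large $n$, the truncated function and its gradient agree with those of $z_n$ outside a set of measure $2\lambda$. After a sufficiently fine mollification we obtain smooth functions $\bar w_n$ with

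$$|\bar w_n|\le\tau_n,\qquad\nabla_n\bar w_n\in K_\lambda,\qquad\|b_n\cdot\nabla\bar w_n-h_n\|_{L^1(D)}\le C\lambda.\tag{2.5}$$

*Step 3: The shear.* Choose $\zeta\in C_c^1(D;[0,1])$ equal to $1$ on an open set $D_0$ with $|D\setminus D_0|\le\lambda$. Let $\sigma$ be a $1$-periodic $C^1$ function with $\sigma'=1$ on $(0,1-\lambda)$. For $0<r\le1$ define

$$s(x)=r\,\sigma(x_1/r)\,\zeta(x),\qquad\Sigma_n=\mathrm{id}-s\beta_n,$$

$$O=\{x\in D_0:\ x_1/r\in(0,1-\lambda)+\mathbb Z\}.$$

As $r\to0$, the functions $s$ and $\nabla's$ tend to zero uniformly, while $\partial_1s$ stays bounded. Recall that $\beta_n\perp e_1$ and $|\beta_n|\le\Lambda$. By Lemma 2.3 we can therefore fix $r$, independently of $n$, such that $|D\setminus O|\le C\lambda$, $\Sigma_n\in\mathcal G$, and

$$\|\Sigma_n-\mathrm{id}\|\le C_0\lambda,\qquad\|\Sigma_n-\mathrm{id}\|_\infty\le\lambda,\qquad|\det\nabla\Sigma_n-1|\le\lambda.\tag{2.6}$$

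Note that $O$ is open and $\nabla s=e_1$ on $O$.

*Step 4: Composition.* Choose $\gamma\in C_c^1(O;[0,1])$ equal to $1$ on an open set $O_0$ with $|O\setminus O_0|\le\lambda$. Put $w_n=(1-3\lambda)\gamma\bar w_n$.

The set $K_\lambda$ is convex and contains $0$, and $\tau_n\to0$. Hence $\nabla_n(\gamma\bar w_n)\in K_{2\lambda}$ for large $n$. Together with (2.5), this gives

$$b_n\cdot\nabla w_n>-1,\qquad|\nabla'w_n|\le2\lambda,\qquad|\partial_1w_n|\le M+1+\Lambda,$$

$$\|1+b_n\cdot\nabla w_n-\rho_n\|_{L^1(D)}\le C\lambda.\tag{2.7}$$

In particular $\Theta_n=\mathrm{id}+w_nb_n\in\mathcal G$. Define $\Psi_n=\Sigma_n\circ\Theta_n$. The chain rule, (2.6) and (2.7) yield

$$\|\det\nabla\Psi_n-\rho_n\|_{L^1(D)}\le C\lambda.$$

For large $n$ and $x\in\operatorname{supp}\gamma$, the segment from $x$ to $\Theta_n(x)$ lies in $O$. Since $e_1\cdot b_n=1$, we get $s(\Theta_n(x))=s(x)+w_n(x)$. This identity is trivial for all other $x$. Therefore

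$$\Psi_n=\mathrm{id}+w_n(e_1+\beta_n)-(s+w_n)\beta_n=\Sigma_n+w_ne_1.$$

The possibly large term $w_n\beta_n$ has cancelled. Since $w_n\to0$ uniformly, Lemma 2.3 gives $\|w_ne_1\|\le2C_0\lambda$ for large $n$. In view of (2.6), the proof is complete. ☐

### 2.3. Inner Limits of the Uncertainty Sets

For sets $Y_n\subset\mathcal U$, the inner limit $\liminf_nY_n$ is the closed set of all $v$ with $\operatorname{dist}(v,Y_n)\to0$.

We use the fundamental theorem on Young measures (Ball [1989]). Every sequence in $\mathcal U$ has a subsequence $\{u_n\}$ which *generates* a measurable family $(\nu_x)_{x\in D}$ of probability measures on $U$. This means that

$$\chi(\cdot,u_n)\rightharpoonup\int_U\chi(\cdot,a)\,d\nu_{(\cdot)}(a)\quad\text{in }L^1(D)$$

for every Carathéodory function $\chi$ with an integrable bound.

**Proposition 2.6.** *Let $\|\cdot\|$ be a rough tolerance norm, and let $\{u_n\}\subset\mathcal U$ generate $(\nu_x)$. If $u\in\mathcal U$ satisfies $u(x)\in\operatorname{supp}\nu_x$ a.e., then*

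$$Y_\delta(u)\subset\liminf_{n\to\infty}Y_\delta(u_n)\quad\text{for every }\delta>0.\tag{2.8}$$

*Proof.* We first construct $\Psi_n\in\mathcal G$ with

$$\|\Psi_n-\mathrm{id}\|+\|\Psi_n-\mathrm{id}\|_\infty\to0,\qquad u_n\circ\Psi_n^{-1}\to u\ \text{ in }L^1.\tag{2.9}$$

Fix $\varepsilon>0$ and put $\chi(x,a)=\max\{\varepsilon-|a-u(x)|,0\}$. The weak limit $\theta$ of $\chi(\cdot,u_n)$ is positive a.e., because $u(x)\in\operatorname{supp}\nu_x$. By Lusin's theorem, there is a compact set $Q\subset D$ with $|D\setminus Q|\le\varepsilon$ on which $u$ and $\theta$ are continuous and $\theta>0$. The densities

$$\rho_n=\chi(\cdot,u_n)/\theta\ \text{ on }Q,\qquad\rho_n=1\ \text{ on }D\setminus Q$$

satisfy the hypotheses of Proposition 2.5. Let $\Psi_n$ be the resulting maps, and let $E_n=\{x\in Q:|u_n(x)-u(x)|<\varepsilon\}$. Since $\rho_n=0$ on $Q\setminus E_n$,

$$|D\setminus\Psi_n(E_n)|=\int_{D\setminus E_n}\det\nabla\Psi_n\,dx\le\varepsilon+o(1).$$

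On $Q\cap\Psi_n(E_n)$, uniform continuity of $u|_Q$ gives $|u_n\circ\Psi_n^{-1}-u|\le\varepsilon+o(1)$ uniformly. Hence

$$\limsup_{n\to\infty}\|u_n\circ\Psi_n^{-1}-u\|_{L^1}\le\varepsilon\,(|D|+2\operatorname{diam}U).$$

A diagonal argument proves (2.9).

Now let $\Phi\in\mathcal G$ satisfy $\|\Phi-\mathrm{id}\|<\delta$. Put $V_n=\Psi_n-\mathrm{id}$ and $W_n=\Phi\circ\Psi_n-\Phi\in\mathcal V_D$, and let $\mu$ be the modulus of continuity of $\nabla\Phi$. The map $z\mapsto\Phi(z+a)-\Phi(z)$ has Lipschitz constant at most $\mu(|a|)$. Using this with $a=V_n(y)$, we find

$$|W_n(x)-W_n(y)|\le\|\nabla\Phi\|_\infty|V_n(x)-V_n(y)|+\mu(\|V_n\|_\infty)\,|x-y|.$$

By (T2), $\|W_n\|\to0$. Thus $u_n\circ(\Phi\circ\Psi_n)^{-1}\in Y_\delta(u_n)$ for large $n$. By (2.9), this sequence converges to $u\circ\Phi^{-1}$.

Finally, let $\|\Phi-\mathrm{id}\|=\delta$. For $t<1$ close to $1$, the map $\Phi_t=\mathrm{id}+t(\Phi-\mathrm{id})$ belongs to $\mathcal G$, since it is a small $C^1$ perturbation of $\Phi$. As $t\uparrow1$, we have $\Phi_t^{-1}\to\Phi^{-1}$ uniformly, and the Jacobians of $\Phi_t$ stay bounded. Approximating $u$ by continuous functions shows $u\circ\Phi_t^{-1}\to u\circ\Phi^{-1}$ in $L^1$. Since the inner limit is closed, (2.8) follows. ☐

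We can now prove the characterization announced in the introduction.

**Theorem 2.7** (Existence under Placement Errors)**.** *For a tolerance norm, the following are equivalent.*

*(a) The norm is rough.*

*(b) Every sequence in $\mathcal U$ has a subsequence $\{u_n\}$ such that (2.8) holds for some $u\in\mathcal U$.*

*(c) Problem (2.1) has a solution for every $\delta>0$ and all admissible data $(f,g)$.*

*Moreover, suppose that any norm on $\mathcal V$ satisfies (1.2) on $\mathcal V_D$. Then there is a single lower semi-continuous objective $f=J(v)$ for which (2.1) has no solution whenever $0\le\delta\le|D|/(4NC_*)$.*

*Proof.* *(a) implies (b) and (c).* Take any sequence in $\mathcal U$ and any admissible $g$. Pass to a subsequence $\{u_n\}$ generating $(\nu_x)$. Then

$$I(u_n)\to\int_D\bar g(x)\,dx,\qquad\bar g(x)=\int_Ug(x,a)\,d\nu_x(a).$$

We remove the randomization in the manner of Dvoretzky et al. [1951]. The map $x\mapsto\operatorname{supp}\nu_x$ is measurable, since its value meets an open set $O$ exactly when $\nu_x(O)>0$. Hence $H(x)=g(x,\operatorname{supp}\nu_x)$ is measurable, compact-valued and integrably bounded, and $\bar g(x)\in\operatorname{conv}H(x)$.

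By Aumann's theorem, the integrals of the measurable selections of such a map $H$ and of $\operatorname{conv}H$ form the same set. By Filippov's lemma, every measurable selection of $H$ has the form $g(x,u(x))$ with $u$ measurable and $u(x)\in\operatorname{supp}\nu_x$. See [Aubin and Frankowska, 1990, Chapter 8] for both results. We obtain $u\in\mathcal U$ with

$$u(x)\in\operatorname{supp}\nu_x\ \text{a.e.},\qquad I(u)=\lim_{n\to\infty}I(u_n).$$

Proposition 2.6 now gives (b).

Suppose that the original sequence was minimizing for (2.1). For $v\in Y_\delta(u)$, choose $v_n\in Y_\delta(u_n)$ with $v_n\to v$. As in [Herzog and Schmidt, 2011, Theorem 2.5],

$$f(I(u),v)\le\liminf_{n\to\infty}f(I(u_n),v_n)\le\lim_{n\to\infty}\varphi_\delta(u_n)=\inf_{\mathcal U}\varphi_\delta.$$

Taking the supremum over $v$ proves (c).

The same inequality shows that (b) implies solvability for $\delta>0$ whenever $f$ depends only on $v$. It therefore remains to prove the last assertion of the theorem, which shows that (b) and (c) both fail if (a) does.

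*The counterexample.* Fix two points of $U$. The controls taking only these two values form a closed, $\mathcal G$-invariant subset $\mathcal U_0$ of $\mathcal U$. We identify them with functions $D\to\{-1,1\}$.

Let $S:L^2(D)\to L^2(D)$ be the solution operator of $-\Delta y=v$, $y\in H_0^1(D)$. It is compact and injective. Define

$$\mathcal K=\{w:\ \|w\|_{L^\infty}\le1,\ \|w\|_{L^1}\le|D|/2\},\qquad J(v)=\min_{w\in\mathcal K}\|Sv-Sw\|_{L^2}^2\quad(v\in\mathcal U_0),$$

and $J=+\infty$ on $\mathcal U\setminus\mathcal U_0$. The set $\mathcal K$ is weakly compact and disjoint from $\mathcal U_0$. Hence $\varphi_\delta(u)\ge J(u)>0$ for every $u\in\mathcal U$.

We show that $\varphi_\delta(u_n)\to0$ for $u_n(x)=\operatorname{sgn}\sin(2\pi nx_1)$. Let $\Phi_n\in\mathcal G$ be arbitrary with $\|\Phi_n-\mathrm{id}\|\le\delta$, and put $v_n=u_n\circ\Phi_n^{-1}$.

All singular values of a matrix $A$ are at least $1-|A-\mathrm{Id}|$. Thus $(1-\det A)^+\le N|A-\mathrm{Id}|$ if $\det A>0$. Since $\int_D\det\nabla\Phi_n=|D|$, estimate (1.2) gives

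$$\|\det\nabla\Phi_n-1\|_{L^1(D)}=2\int_D(1-\det\nabla\Phi_n)^+\,dx\le2NC_*\delta\le|D|/2.$$

For $z\in C_c^1(D)$, a change of variables yields

$$\int_Dv_nz\,dx=\int_Du_n\,(z\circ\Phi_n)\,dx+\int_Du_n\,(z\circ\Phi_n)(\det\nabla\Phi_n-1)\,dx.\tag{2.10}$$

The functions $z\circ\Phi_n$ are bounded in $W_0^{1,1}(D)$, and $u_n$ is the $x_1$-derivative of a function bounded by $1/n$. The first integral on the right therefore tends to zero. The second is at most $\|z\|_\infty|D|/2$ in modulus.

Every weak cluster point of $\{v_n\}$ thus lies in $\mathcal K$. Since $S$ is compact, $J(v_n)\to0$. As the $\Phi_n$ were arbitrary, $\varphi_\delta(u_n)\to0$. The infimum is zero and is not attained. ☐

**Remark 2.8.** If the displacements are bounded in $C^2$, the Jacobians in (2.10) form a relatively compact set in $C(\overline D)$. Then $v_n\rightharpoonup0$. In this case the standard tracking objective $\|Sv\|_{L^2}^2$ on $\mathcal U_0$, and likewise (1.3), has no worst-case solution for any $\delta$.

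## 3 Applications to Worst-Case Robust Control and Design

In Sections 3.1 and 3.2, we fix a rough tolerance norm and $\delta>0$. By Theorem 2.7, it is enough to check semi-continuity along *strongly* convergent sequences of controls. Section 3.3 concerns small tolerances and discretization.

### 3.1. Optimal Design with Uncertain Interfaces

We regard $U$ as a set of materials and consider

$$\min_{\substack{u\in\mathcal U\\ I(u)\in Z}}\ \sup_{v\in Y_\delta(u)}\int_Dj(x,y_v,\nabla y_v,v)\,dx,\tag{3.1}$$

where $y_v\in H_0^1(D)$ solves $-\operatorname{div}(A(v)\nabla y_v)=\ell$.

**Assumption 3.1.**

*(D1) The map $A:U\to\mathbb R^{N\times N}$ is continuous, $A(a)\xi\cdot\xi\ge\alpha|\xi|^2$ for some $\alpha>0$, and $\ell\in H^{-1}(D)$.*

*(D2) The integrand $j$ is Borel measurable with values in $[0,\infty]$, and lower semi-continuous in its last three arguments.*

*(D3) The function $g$ is as in Section 2, $Z\subset\mathbb R^k$ is closed, and $I(u)\in Z$ for some $u\in\mathcal U$.*

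This covers two-phase design with prescribed volume, gradient-dependent costs and pointwise state constraints. For $\delta=0$, problems of this class need not have a solution (Murat [1977]).

**Theorem 3.2.** *Under Assumption 3.1, problem (3.1) has a global solution.*

*Proof.* If $v_n\to v$ in $\mathcal U$, then

$$\alpha\|\nabla y_{v_n}-\nabla y_v\|_{L^2}\le\|(A(v_n)-A(v))\nabla y_v\|_{L^2}\to0$$

by dominated convergence. Fatou's lemma, applied along a.e. convergent subsequences, shows that the integral $J(v)$ in (3.1) is lower semi-continuous. Apply Theorem 2.7 with $f(\iota,v)=J(v)$ for $\iota\in Z$ and $f=+\infty$ otherwise. If the optimal value is finite, the minimizer is feasible. If not, every feasible design is a solution. ☐

### 3.2. Saturated Implementation Errors

We return to the uncertainty set of [Herzog and Schmidt, 2011, Remark 3.10], with constant bounds and zero nominal error. Let $U=[u_a,u_b]$ and $p_{\max}\ge0$, and put

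$$P(v)=\{p\in L^\infty(D):\ |p|\le p_{\max},\ u_a\le v+p\le u_b\ \text{a.e.}\}.$$

Let $\Omega\subset\mathbb R^{N+1}$ be a bounded Lipschitz domain. The control acts on a part of $\partial\Omega$ which is a Lipschitz graph over $D$. Functions on $D$ are identified with functions on this part and extended by zero. The problem is

$$\min_{u\in\mathcal U}\ \sup_{v\in Y_\delta(u)}\ \sup_{p\in P(v)}\ \int_\Omega\phi(x,y)\,dx+\int_D\psi(x,u)\,dx,\tag{3.2}$$

where

$$-\Delta y+d(x,y)=0\ \text{ in }\Omega,\qquad\partial_ny+y=v+p\ \text{ on }\partial\Omega.$$

**Theorem 3.3.** *Let $d,\phi,\psi$ be Carathéodory functions, with $\phi\ge0$ and $\psi$ bounded on $D\times U$. Let $d(\cdot,0)$ be bounded, and let $d$ be nondecreasing and locally Lipschitz in $y$, uniformly in $x$. Then (3.2) has a global solution.*

*Proof.* For bounded boundary data $w$, the state equation has a unique solution $y(w)\in H^1(\Omega)\cap C(\overline\Omega)$; see [Herzog and Schmidt, 2011, Lemma 3.8]. Monotonicity of $d$ gives

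$$\|y(w)-y(\tilde w)\|_{H^1(\Omega)}\le C\|w-\tilde w\|_{L^2(\partial\Omega)}.$$

Let $v_n\to v$ in $\mathcal U$ and $p\in P(v)$. Then $p_n=\operatorname{proj}_U(v_n+p)-v_n$ belongs to $P(v_n)$, and $v_n+p_n\to v+p$ in $L^2$. By Fatou's lemma,

$$J(v)=\sup_{p\in P(v)}\int_\Omega\phi(x,y(v+p))\,dx$$

is lower semi-continuous on $\mathcal U$. Apply Theorem 2.7 with $g=\psi$ and $f(\iota,v)=\iota+J(v)$. ☐

Once a placement error is admitted, the failure of weak inner semi-continuity of $P$ is thus harmless, and $\psi$ need not be convex.

### 3.3. Small Tolerances and Discretization

Let $m(\delta)=\inf_{\mathcal U}\varphi_\delta$. This function is nondecreasing, and $m(0)$ is the nominal infimum. The next result shows that existence can be obtained at an arbitrarily small price. For the maximum norm, it also gives an error bound that uses no information about the state equation.

**Proposition 3.4.**

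*(a) Let $(f,g)$ be admissible with $f$ real-valued and continuous, and suppose that $\|V\|_\infty\le C\|V\|$ on $\mathcal V_D$. Then $m(\delta)\to m(0)$ as $\delta\downarrow0$.*

*(b) Let $\|\cdot\|=\|\cdot\|_\infty$, and let $f=J(v)$ be bounded and lower semi-continuous. Suppose that $D$ is, up to a null set, a finite disjoint union of open convex cells $T\subset D$ of diameter at most $h$. Let $m_h(\delta)$ be the infimum of $\varphi_\delta$ over cellwise constant controls. Then*

$$m(\delta)\le m_h(\delta)\le m(\delta+h).$$

*In particular, along any family of such meshes, $m_h(\delta)-m(\delta)=O(h)$ for almost every $\delta>0$.*

*Proof.* (a): Controls which are constant on the cells of some cubic grid are dense in $\mathcal U$. For such a control $u$, every $v\in Y_\delta(u)$ equals $u$ outside the $C\delta$-neighborhood of the grid planes. Hence $\varphi_\delta(u)\to\varphi_0(u)$. Since $\varphi_0$ is continuous, $\limsup_{\delta\downarrow0}m(\delta)\le m(0)$.

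(b): Given $u\in\mathcal U$, choose a Lebesgue point $x_T$ of $u$ in each cell $T$, and set $u_h=u(x_T)$ on $T$. Let $T'\subset T$ be compact and convex with $x_T\in T'$, and let $\gamma\in C_c^1(T)$ equal $1$ on $T'$. The flow of the field $-\gamma(x)(x-x_T)$ preserves $T$. On $T'$ it is given by $x\mapsto x_T+e^{-t}(x-x_T)$ for $t\ge0$.

Taking $|T\setminus T'|$ small and then $t$ large, we obtain $\Psi_i\in\mathcal G$ which preserve every cell and satisfy $u\circ\Psi_i^{-1}\to u_h$ in $L^1$. If $\|\Phi-\mathrm{id}\|_\infty\le\delta$, then $u\circ(\Phi\circ\Psi_i)^{-1}$ lies in $Y_{\delta+h}(u)$ and converges to $u_h\circ\Phi^{-1}$. Therefore $\varphi_\delta(u_h)\le\varphi_{\delta+h}(u)$, which gives the upper bound. The rate holds wherever the monotone function $m$ is differentiable. ☐

Part (b) inflates a neighborhood of a single point to a whole cell. A Hölder bound on the displacement rules this out, which is why Theorem 2.7 needs Proposition 2.5.

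**Remark 3.5.** Theorem 2.7 asserts neither that a worst deformation exists nor that optimal controls have a minimal length scale. Its existence part is proved only for norms satisfying (T1) and (T2). It also requires lower semi-continuity in $L^1$, which can fail in shape optimization problems with boundary conditions on the moving interface.
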